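# Worst-case complexity of the polytope algorithms for the joint and lower spectral radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polytope algorithms of Guglielmi and Protasov compute the joint spectral radius (JSR) and the lower spectral radius (LSR) of a finite family of matrices. On positive matrices they usually stop after a few iterations. We estimate their worst-case behaviour when they are started from an optimal product.

For positive $d\times d$ matrices the error falls below $\varepsilon$ within $O(\varepsilon^{-(d-1)/2}\log(2/\varepsilon))$ iterations. If the product is dominant with gap $\delta$, the same bound with $\delta$ in place of $\varepsilon$ holds for termination. The constants depend only on $d$ and on the ratios of the entries. The exponent is exact if the number of matrices is unrestricted.

The main result is that a fixed number of matrices almost attains this exponent. For every $d\ge 19$ we construct one finite family of positive rational matrices on which accuracy $\varepsilon$ requires at least $c\,\varepsilon^{-(d/2-9)}$ iterations, and the $N$th polytope has at least $2^N$ vertices. For $d\ge21$ this is more work than enumerating all products. A similar lower bound holds for termination. We also show that for $d\ge19$ and sufficiently many random matrices with independent entries uniform on $[1,2]$, the length of the shortest optimal product has a tail that decays at most polynomially.

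**AMS subject classification:** 15A60, 15B48, 52A27, 65Y20

## 1. Introduction and background

Let $\mathcal M$ be a family of $m$ real $d\times d$ matrices, and let $\mathcal M^k$ be the set of their products of length $k$. The joint and lower spectral radii are

$$\widehat\rho(\mathcal M)=\lim_{k\to\infty}\max_{B\in\mathcal M^k}\|B\|^{1/k},\qquad \check\rho(\mathcal M)=\lim_{k\to\infty}\min_{B\in\mathcal M^k}\|B\|^{1/k}.$$

We call a product $\Pi$ of length $n$ *optimal* if $\rho(\Pi)^{1/n}$ equals the characteristic under consideration.

Developing ideas from [P, GWZ], Guglielmi and Protasov [GP] gave algorithms that prove the optimality of a candidate $\Pi$. They apply the normalized matrices repeatedly to its leading eigenvector until the hull of the resulting points becomes invariant. Algorithm **(R)** computes the JSR when the leading eigenvalue is real. Algorithms **(P)** and **(L)** compute the JSR and the LSR of nonnegative matrices.

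Two kinds of results support the method. Under suitable irreducibility or positivity assumptions, the error after $N$ iterations tends to zero [GP, Propositions 1, 3, 7], and the algorithms terminate exactly when $\Pi$ is dominant and has a unique simple leading eigenvalue [GP, Theorems 4, 7]. These results contain no rates. In experiments on nonnegative matrices, the optimal products are short and few iterations are needed. Since positive matrices contract the projective metric, one might expect geometric convergence for them. We show that even an error bound $O(1/N)$ is false.

Several related facts are known.

- For irreducible or positive families, the norms of all products of length $N$ give the JSR with error $O(1/N)$. Enumeration therefore achieves accuracy $\varepsilon$ at cost $\exp(O(1/\varepsilon))$.
- The geometric method of [P] approximates the JSR in time polynomial in $1/\varepsilon$ for fixed $d$. Other convergent iterations of norms appear in [K].
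- Morris [Mo] proved that for a fixed finite family the normalized spectral radii of products of length at most $l$ approach the JSR faster than any power of $1/l$.
- The inequality $\widehat\rho\le1$ is undecidable [BT], and the size of polytope Lyapunov functions cannot be bounded in terms of $d$ and $m$ [AJ].

We are not aware of earlier estimates for the algorithms of [GP] in terms of the accuracy or of the dominance gap.

Put $\gamma=d/2-9$. Our results are the following. In (i)–(iii) the algorithm starts from an optimal product.

(i) For irreducible families the error of **(R)** is $O(N^{-2/(d+1)})$. For positive families, **(P)** and **(L)** satisfy the sharper bounds stated in the abstract (Theorems 1 and 2).

(ii) For every $d\ge19$ there is a finite positive family whose error is at least $cN^{-1/\gamma}$, and whose $N$th polytope has at least $2^N$ vertices, for all $N$ (Theorem 3). Thus the worst exponent for a fixed family is $2/(d-O(1))$.

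(iii) For $d\ge19$, with a number of matrices depending only on $d$, a dominant product with gap $\delta$ may require $c\,\delta^{-\gamma}$ iterations and $2^{c\,\delta^{-\gamma}}$ vertices (Theorem 4).

(iv) For $d\ge19$ and $m\ge m_0(d)$, a family with independent entries uniform on $[1,2]$ has no optimal product of length at most $l$ with probability at least $c\,l^{-p}$ (Theorem 5).

These results have limitations. The number of matrices in our main construction is large; for pairs we prove only the lower bound $cN^{-4/d}$, for **(R)** and even $d\ge 4$. We do not know the best constant in place of $9$. Finally, (ii) and (iii) concern the algorithms of [GP], and we make no claim about variants with extra starting vertices or a damping factor [GP2, Me]. Statement (iv) does not depend on any algorithm.

Section 2 contains the upper bounds and Section 3 the main construction. Section 4 gives two elementary examples, and Section 5 treats random matrices. Two auxiliary lemmas are proved in the Appendix.

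Products are identified with words: $A_W=A_{a_N}\cdots A_{a_1}$ for $W=a_1\ldots a_N$. We write $|W|$ for the length of a word, $|x|$ for the Euclidean norm, and $\mathbf 1$ for the vector of ones. To treat both characteristics together, we put $\sigma=1$ for the JSR and $\sigma=-1$ for the LSR.

## 2. Upper bounds for the number of iterations

### 2.1. The polytope algorithms

Let $\Pi$ be an optimal product that is not a power of a shorter one, and normalize the family so that $\rho(\Pi)=1$. Then

$$\sigma\log\rho(A_W)\le0\quad\text{for every word }W. \tag{1}$$

The *root* consists of leading eigenvectors $v_1,\ldots,v_n$ of the cyclic permutations $\Pi_1,\ldots,\Pi_n$ of $\Pi$. They are obtained from $v_1$ by applying the factors of $\Pi$ in turn. Put

$$\Omega_N=\{A_Wv_i:\ |W|\le N,\ 1\le i\le n\}.$$

After $N$ iterations, Algorithms **(R)**, **(P)** and **(L)** have constructed, respectively,

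$$P_N={\rm co}(\Omega_N\cup-\Omega_N),\qquad P_N=({\rm co}\,\Omega_N-\mathbb R^d_+)\cap\mathbb R^d_+,\qquad P_N={\rm co}\,\Omega_N+\mathbb R^d_+ .$$

Each iteration applies the matrices to the points retained at the preceding iteration, omitting the steps along the root. A new point $x$ is discarded if $t^\sigma x$ lies in the current polytope for some $t>1$. Otherwise it is *alive*. The algorithm terminates when an iteration produces no alive point. The stopping criterion of [GP], which detects nonoptimal candidates, is never triggered here.

The *error* $\varepsilon_N$ is the least $\varepsilon\ge0$ such that $P_N\subset e^{\sigma\varepsilon}P_{N-1}$. It equals $|\log t_N|$, with $t_N$ as in the convergence proofs of [GP]. After $N$ iterations the algorithm certifies that the normalized characteristic lies between $1$ and $e^{\sigma\varepsilon_N}$. Applying the matrices to the defining inclusion shows that $\varepsilon_N$ is nonincreasing.

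In the three cases let $h_N(y)$ be, respectively, the maximum of $|(y,x)|$, the maximum of $(y,x)$, and the minimum of $(y,x)$ over $x\in\Omega_N$. By separation,

$$\varepsilon_N=\max_{y\ne0}\ \sigma\log\frac{h_N(y)}{h_{N-1}(y)}, \tag{2}$$

where $y\ge0$ in cases **(P)** and **(L)**.

**Definition 1.** The product $\Pi$ is *dominant with gap* $\delta>0$ if $\sigma\log\rho(A_W)\le-\delta$ for every nonempty word $W$ that is not a power of a cyclic permutation of $\Pi$.

For $\sigma=-1$ such products are called under-dominant in [GP].

### 2.2. Efficiency results

**Theorem 1.** *Let $\Pi$ be optimal. Suppose that $\mathcal M$ is irreducible in case **(R)**, or has no nontrivial invariant coordinate subspace in case **(P)**. Then $\varepsilon_N=O(N^{-2/(d+1)})$.*

**Theorem 2.** *For $d\ge2$ and $R\ge2$ there is a constant $C=C(d,R)$ with the following property. Let all matrices of $\mathcal M$ be positive, with the ratio of any two entries of the same matrix at most $R$. Run **(P)** or **(L)** from an optimal product $\Pi$, and let $\varepsilon,\delta\in(0,1]$.*

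*(a) If $N\ge C\varepsilon^{-(d-1)/2}\log(2/\varepsilon)$, then $\varepsilon_N\le\varepsilon$.*

*(b) If $\Pi$ is dominant with gap $\delta$, the algorithm terminates within $C\delta^{-(d-1)/2}\log(2/\delta)$ iterations.*

### 2.3. Explanations and proofs

We apply the pigeonhole principle along a trajectory, as Elsner did in [E]. The counting uses projection onto an enclosing sphere, a device from [Du, BI].

**Lemma 1.** *Let $x_1,\ldots,x_M\in\mathbb R^d$ have norms at most $H$, let $\xi_1,\ldots,\xi_M$ be unit vectors, and let $0<\epsilon\le H$. Assume that $(\xi_k,x_k-x_j)\ge\epsilon$ for $j<k$.*

*(a) Then $M\le C_d(H/\epsilon)^{(d+1)/2}$.*

*(b) If also $(\xi_j,x_j-x_k)\ge-\epsilon/6$ for $j<k$, then $M\le C_d(H/\epsilon)^{(d-1)/2}$.*

The proof is in the Appendix.

Suppose that $\varepsilon_N\ge\varepsilon>0$. By (2) there are a vector $y_N$, a word $a_1\ldots a_N$ and a root vector $x_0$ such that

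$$(y_N,A_{a_N}\cdots A_{a_1}x_0)=1,\qquad \sigma\log h_{N-1}(y_N)\le-\varepsilon .$$

Put $x_k=A_{a_k}x_{k-1}$ and $y_{k-1}=A_{a_k}^Ty_k$. Since $A_{a_N}\cdots A_{a_{k+1}}$ maps $\Omega_{k-1}$ into $\Omega_{N-1}$, we obtain

$$(y_k,x_k)=1\quad(k\ge0),\qquad \sigma\log h_{k-1}(y_k)\le-\varepsilon\quad(k\ge1). \tag{3}$$

**Proof of Theorem 1.** Under either assumption the normalized products are bounded [GP, Theorems 1 and 3]. Hence $|x_k|\le H$ for a constant $H$.

The linear span of $P_k$ grows strictly until it becomes invariant, so $P_{d-1}$ has nonempty interior. Thus $h_{k-1}(y)\ge c|y|$ for $k\ge d$ and all admissible $y$. By (3), $|y_k|\le1/c$ for these $k$.

Take $\varepsilon=\min(\varepsilon_N,1)$, which we may assume positive, and put $\xi_k=y_k/|y_k|$. For $d\le j<k\le N$, (3) gives $(\xi_k,x_k-x_j)\ge c\varepsilon/2$. Lemma 1(a) yields $N-d\le C\varepsilon^{-(d+1)/2}$. $\square$

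**Proof of Theorem 2.** We first establish two facts about sequences satisfying (3) with $\varepsilon\ge0$. Normalize $\|x_0\|_1=1$.

The entries of any product differ by a factor of at most $R^2$, so its column sums are within that factor of its spectral radius. The coordinates of each $x_k$ differ by a factor of at most $R$.

If $\sigma=1$, then (1) gives $\|x_k\|_1\le R^2$, and $(y_k,x_0)\le1$ gives $\|y_k\|_1\le dR$. If $\sigma=-1$, we have instead

$$\|x_k\|_1\ge R^{-2},\qquad \|y_k\|_1\ge(y_k,x_0)\ge1,\qquad \|x_k\|_1\|y_k\|_1\le dR\,(y_k,x_k)=dR.$$

In both cases, with $H=dR^3$,

$$|x_k|\le H,\qquad H^{-1}\le|y_k|\le H. \tag{4}$$

Each matrix of the family maps the orthant to a set of diameter at most $2\log R$ in Hilbert's projective metric. By Birkhoff's theorem [Bi], it contracts this metric by the factor $(R-1)/(R+1)$. Put

$$\theta_\tau=2\log R\left(\frac{R-1}{R+1}\right)^{\tau-1}.$$

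For a product $B$ of length at least $\tau$ and positive vectors $x,x'$, there is therefore $\alpha>0$ such that

$$\alpha Bx'\le Bx\le e^{\theta_\tau}\alpha Bx'. \tag{5}$$

Let $k-j\ge\tau$ and $B=A_{a_k}\cdots A_{a_{j+1}}$. Apply (5) to $x_j$ and the Perron vector of $B$. It follows that $e^{-\theta_\tau}\rho(B)x_k\le Bx_k\le e^{\theta_\tau}\rho(B)x_k$. Since $(y_j,x_k)=(y_k,Bx_k)$, we get

$$\bigl|\log(y_j,x_k)-\log\rho(B)\bigr|\le\theta_\tau . \tag{6}$$

Now put $\xi_k=\sigma y_k/|y_k|$.

(a) Suppose that $\varepsilon_N>\varepsilon$. Choose $\tau=O(\log(2/\varepsilon))$ with $\theta_\tau\le\varepsilon/(24H^2)$. For $k-j\ge\tau$, relations (1), (3), (4) and (6) give

$$(\xi_k,x_k-x_j)\ge\frac{\varepsilon}{2H},\qquad (\xi_j,x_j-x_k)\ge-2H\theta_\tau\ge-\frac{\varepsilon}{12H}.$$

Lemma 1(b), applied to the indices divisible by $\tau$, gives $N\le C\tau\varepsilon^{-(d-1)/2}$.

(b) If the $N$th iteration produces an alive point, there is a path $x_0,\ldots,x_N$ that leaves the root at its first step and then consists of alive points. The positive vector $x_N$ is not interior to $P_{N-1}$. Separation gives $y_N\ge0$ for which (3) holds with $\varepsilon=0$. Choose $\tau=O(\log(2/\delta))$ with $\theta_\tau\le\delta/2$.

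We claim that for $k-j\ge\tau$ the product $B=A_{a_k}\cdots A_{a_{j+1}}$ is not a power of any $\Pi_p$. Suppose that it is. Let $B'$ be the product that leads from $v_p$ along the root to $x_0$ and then along the path to $x_k$. Its word leaves the root, so it is not a power of $\Pi_p$. It ends with the word of $\Pi_p$, so it is not a power of another cyclic permutation. Hence $\sigma\log\rho(B')\le-\delta$.

By (5), $\alpha v_p\le x_k=B'v_p\le e^{\theta_\tau}\alpha v_p$ for some $\alpha$. Consequently $\alpha\le\rho(B')\le e^{\theta_\tau}\alpha$. Thus $x_k\le e^{-\delta/2}v_p$ if $\sigma=1$, and $x_k\ge e^{\delta/2}v_p$ if $\sigma=-1$. In either case $x_k$ would have been discarded. This proves the claim.

Dominance and (6) now give $\sigma\log(y_j,x_k)\le-\delta/2$. Hence, for $k-j\ge\tau$,

$$(\xi_j,x_j-x_k)\ge\frac{\delta}{4H},\qquad(\xi_k,x_k-x_j)\ge0 .$$

Apply Lemma 1(b) to the indices divisible by $\tau$, taken in reverse order. $\square$

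## 3. Lower bounds: the case of positive matrices

Throughout this section $d\ge19$ and $\gamma=d/2-9$. The constants $c>0$ depend only on $d$. Each theorem holds for **(P)** and, with a different family, for **(L)**.

**Theorem 3.** *There is a finite family of rational $d\times d$ matrices with entries in $[0.98/d,\,1.02/d]$, one of which, $\Pi$, is an optimal product, such that for every $N\ge1$:*

- *the error satisfies $\varepsilon_N\ge cN^{-1/\gamma}$;*
- *the polytope $P_N$ has at least $2^N$ vertices.*

Accuracy $\varepsilon$ thus requires at least $2^{c\,\varepsilon^{-\gamma}}$ vertices. For $d\ge21$ and small $\varepsilon$, this exceeds the cost $\exp(O(1/\varepsilon))$ of enumeration.

**Theorem 4.** *There is $m=m(d)$ such that for every sufficiently small $\delta>0$ there is a family of $m$ rational $d\times d$ matrices with entries in $[0.98/d,\,1.02/d]$ and with the following properties:*

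- *one of its matrices is dominant with gap $\delta$;*
- *the algorithm started from this matrix performs at least $c\,\delta^{-\gamma}$ iterations;*
- *the final polytope has at least $2^{c\,\delta^{-\gamma}}$ vertices.*

The idea is to let a word list successive states of a counter with $s=d-17$ strings of $n$ digits in a large base $b$. Each string is stored in one coordinate. A correct word loses nothing in norm, whereas a mistake causes a loss of roughly $b^{-2n}$ or more. The last state can therefore be reached without loss only after roughly $b^{sn}$ steps. The same matrices serve all $n$.

Encoding strings by fractions and comparing them by a squared difference is a classical technique for probabilistic automata; see [BC]. Here we also need the new counter to overwrite the old one in place, all words to be admissible, and the matrices to be positive.

### 3.1. From affine maps to positive matrices

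Equip $\mathbb R^{d-1}$ with the maximum norm. To each letter $a$ assign an affine map $F_a(z)=L_az+f_a$ and an affine *cost* $c_a(z)$. Assume that $\|L_a\|\le1/4$, that $\|f_a\|\le M$, and that $|c_a(z)|\le M'$ for $\|z\|\le2M$.

A word $W=a_1\ldots a_N$ determines

$$z_0=0,\qquad z_k=F_{a_k}(z_{k-1}),\qquad c_k=c_{a_k}(z_{k-1}).$$

All $z_k$ lie in the ball of radius $2M$. Define linear operators on $\mathbb R\times\mathbb R^{d-1}$ by

$$\widehat A_a(1,z)=\bigl(1-\sigma\kappa\,c_a(z),\ F_a(z)\bigr).$$

**Lemma 2.** *Let $0<\kappa\le1/(20M')$. Then $\widehat A_W(1,0)=t\cdot(1,z')$ with $t>0$, and*

$$\Bigl|-\sigma\log t-\kappa\sum_kc_k\Bigr|\le\frac\kappa4\sum_k|c_k| .$$

*If all $c_k$ vanish, then $t=1$ and $z'=z_N$.*

The proof is in the Appendix.

To obtain positive matrices, let $T$ have first column $v=\mathbf 1/d$ and remaining columns $e_i-e_{i+1}$, $1\le i<d$. Put $U=T\,{\rm diag}(1,\omega I)$ and

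$$A_a=U\widehat A_aU^{-1}=T\begin{pmatrix}1-\sigma\kappa c_a(0)&-\sigma\kappa\,\omega^{-1}(\nabla c_a)^T\\ \omega f_a&L_a\end{pmatrix}T^{-1}. \tag{7}$$

Every entry of $T\,{\rm diag}(1,0)\,T^{-1}$ equals $1/d$. Suppose that the norms $\|L_a\|$ are below a suitable threshold depending only on $d$. Choosing first $\omega$ and then $\kappa$ small and rational, we can make all entries of the $A_a$ lie in $[0.99/d,\,1.01/d]$.

Since $U(1,0)=v$ and $(\mathbf 1,U(t,z))=t$, the number $t$ of Lemma 2 equals $(\mathbf 1,A_Wv)$. We call

$$E(W)=-\sigma\log(\mathbf 1,A_Wv)$$

the *loss* of $W$. On positive matrices, $(\mathbf 1,Bv)$ coincides with a norm of $B$. Therefore

$$-\sigma\log\rho(A_W)=\lim_{r\to\infty}E(W^r)/r. \tag{8}$$

### 3.2. The counter

Put $s=d-17$, so that $\gamma=(s-1)/2$. Fix a small rational $\lambda\in(0,1/2]$. All entries of the linear parts $L_a$ below will have modulus at most $2\lambda$, so $\lambda$ can be chosen in terms of $d$ alone. Then choose an integer $b\ge4$ with $(b-2)^s>(b^2\lambda^{-4s})^\gamma$. This is possible because $2\gamma<s$. For $n\ge1$ put

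$$Q_n=(b-2)^{sn},\qquad \ell_n=s(n+1),\qquad \mu_n=\lambda^{4\ell_n}b^{-2n-4}.$$

The choice of $b$ gives

$$\mu_n/\ell_n\ge c\,Q_n^{-1/\gamma}. \tag{9}$$

**Strings and counters.** The digits are $1,\ldots,b-2$. The *value* of the empty string is $0$, and appending a digit $\alpha$ changes the value $u$ to $(u+\alpha)/b$.

The value of a string of length $n$ differs by at least $b^{-n-2}$ from the value of any other string, of any length. Indeed, their base $b$ expansions use only the digits $0,\ldots,b-2$ and first differ at a position $r\le n+1$. The difference is thus at least $b^{-r}/(b-1)$.

A *counter* is an $s$-tuple of strings. It has *level $n$* if all its strings have length $n$. Concatenate its strings, lower each digit by one, and read the result in base $b-2$, least significant digit first. This assigns the *ranks* $0,\ldots,Q_n-1$ to the counters of level $n$.

**The alphabet.** Consider a directed graph with a vertex $o$ and vertices $(i,r)$, where $1\le i\le s$ and $r\in\{0,1,*\}$. The index $i$ is the number of the current string, and $r$ is the carry, with $*$ indicating initialization. The edges are:

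- the *idle* loop at $o$ and the *start* edge $o\to(1,*)$;
- the *separators* $(i,r)\to(i+1,r)$ for $i<s$;
- the *closing* edges $(s,r)\to(1,1)$, of which the one with $r=1$ is the *overflow* edge;
- the *digit* edges in the table below.

| Edge | Input digit | Output digit |
|---|---|---|
| $(i,*)\to(i,*)$ | $1$ | $1$ |
| $(i,0)\to(i,0)$ | any $\alpha$ | $\alpha$ |
| $(i,1)\to(i,0)$ | any $\alpha<b-2$ | $\alpha+1$ |
| $(i,1)\to(i,1)$ | $b-2$ | $1$ |

Finally, replace every edge except the idle loop by two copies, labelled by a free bit $\beta\in\{0,1\}$. The letters of the alphabet are the resulting edges. Separators and closing edges are called *marks*.

A *round* is a part of a path that begins just after a start or closing edge and ends with the next closing edge. Its digits form an input counter and an output counter with the same string lengths. The round following a start edge is *initial*; if it has level $n$, its output has rank $0$. The other rounds are *ordinary*. An ordinary round of level $n$ has length $\ell_n$ and increases the rank by one modulo $Q_n$.

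**The affine maps.** We specify what the coordinates of $z$ contain along a path. Suppose that $j$ edges of the current round have been read and the current vertex is $(i,r)$. Let $w_1,\ldots,w_i$ and $u_1,\ldots,u_i$ be the values of the input and output strings read so far. Let $\ell'$ be the length of the preceding round, and let $p=(p_1,\ldots,p_s)$ be the values of its output. The coordinates are

$$
\begin{aligned}
X&=\lambda^{2j}\Bigl(1,\ u_i^2,\ \sum_{h<i}u_h^2,\ u_1,\ldots,u_i\Bigr),\\
Y&=\lambda^{2\ell'+2j}\Bigl(1,\ w_i,\ w_i^2,\ p_iw_i,\ |p|^2+\sum_{h<i}(w_h^2-2p_hw_h),\ p_i,\ldots,p_s\Bigr),\\
Z&=\bigl(\lambda^j,\ \lambda^{4j},\ \lambda^{\ell'+3j}\bigr),
\end{aligned}
$$

together with four numbers $\nu,\nu^2,\zeta,\zeta^2$. In an initial round, $Y=0$ and $Z_3=0$. For every $i$ the number of coordinates is

$$(i+3)+(s-i+6)+3+4=d-1 .$$

Number the vertices by distinct integers, with $o$ numbered $0$. The updates are as follows.

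- The idle loop sets all coordinates to zero. Every other letter sets $\nu$ and $\nu^2$ to the number of its head and its square, and replaces $(\zeta,\zeta^2)$ by $(\lambda\zeta+\beta,\ \lambda^2\zeta^2+2\lambda\beta\zeta+\beta)$.
- The start edge sets $X=(1,0,0,0)$, $Y=0$ and $Z=(1,1,0)$.
- A digit edge with input $\alpha$ and output $\alpha'$ makes the substitutions $j\mapsto j+1$, $w_i\mapsto(w_i+\alpha)/b$ and $u_i\mapsto(u_i+\alpha')/b$. After expansion, the new $X$, $Y$ and $Z$ are linear in the old $X$, $Y$ and $Z$, respectively.
- A separator increases $j$, adds the $i$th terms to the two sums, drops $p_i$, and introduces $u_{i+1}=w_{i+1}=0$. This too is linear within each group.
- A closing edge, ending a round of length $\ell=j+1$, sets $X=(1,0,0,0)$, $Y=\lambda^{2\ell}(1,0,0,0,|u|^2,u_1,\ldots,u_s)$ and $Z=(1,1,\lambda^\ell)$. The new $Y$ is linear in the old $X$, and the new $Z_3$ is $\lambda Z_1$.

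These formulas define affine maps $F_a$ on all of $\mathbb R^{d-1}$. Their coefficients are rational, and the linear coefficients have modulus at most $2\lambda$. Note that after two closing edges of a path, $X,Y,Z$ have the displayed form regardless of their initial contents.

**The costs.** Every letter has the *link cost* $K(\nu-\nu_a)^2$, where $\nu_a$ is the number of its tail and $K$ will be chosen below. This is affine in $(\nu,\nu^2)$.

The closing edges from $(s,0)$ and $(s,1)$ have in addition the *matching cost*

$$\lambda^2(Y_5+Y_3-2Y_4)+\lambda^2Y_1-2\lambda^3Z_3+\lambda^4Z_2 .$$

When the coordinates have the displayed form, it equals

$$\lambda^{2\ell'+2\ell}|p-w|^2+(\lambda^{\ell'+\ell}-\lambda^{2\ell})^2. \tag{10}$$

This defines the *basic system*. In the *timed system* with parameter $n$, every mark leaving a vertex $(i,r)$ also has the *timing cost*

$$\lambda^2X_1-2\lambda^{i(n+1)+1}Z_1+\lambda^{2i(n+1)} .$$

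When the coordinates have the displayed form, it equals

$$(\lambda^{j+1}-\lambda^{i(n+1)})^2. \tag{11}$$

The cost $c_a$ is the sum of the costs assigned to $a$.

**Lemma 3.** *(a) If an ordinary round has level $n$ and (10) is less than $\mu_n$, then its input is the output of the preceding round.*

*(b) If (11) is less than $\mu_n$ at the closing edge of a round, then the round has length $\ell_n$. If this holds at all its marks, the round has level $n$.*

**Proof.** For integers $k'\ne k$ we have $|\lambda^{k'}-\lambda^k|\ge\lambda^k/2$. In (a), the second term of (10) therefore forces $\ell'=\ell=\ell_n$. The first term then gives $|p-w|<b^{-n-2}$, so the strings coincide. In (b), the same inequality forces $j+1=i(n+1)$ at each mark in question. $\square$

### 3.3. Explanations and proofs

An arbitrary word need not be a path, and some of its costs may then be negative. We first show that the link costs outweigh them.

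Call a position of $W$ a *break* if the tail of its letter differs from the head of the preceding letter, or from $o$ at the first position. The link cost is at least $K$ at a break and zero elsewhere. Let $g_k$ be the remaining part of $c_k$. It vanishes except at marks, and $|g_k|\le G$ for a constant $G$ independent of $K$ and $n$. Fix an integer $K\ge6s(G+1)$, and put

$$S(W)=(\text{sum of the link costs})+\sum_k\max(g_k,0).$$

The bounds $M,M'$ do not depend on $n$. We can therefore fix $\omega$ and $\kappa$ in (7) for all the systems at once.

Call a mark *spoiled* if it is among the first $2s$ marks at or after some break. There are at most $2sS(W)/K\le S(W)/(3G+3)$ spoiled marks.

Any $s$ consecutive marks of a path include a closing edge. An unspoiled mark therefore either ends a prefix that is a path from $o$, or is preceded by two closing edges on a common path with it. In both cases its costs are given by (10) and (11), and so are nonnegative.

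**Lemma 4.** *In both systems, $E(W)\ge\kappa S(W)/3$ for every word $W$. If $S(W)=0$, then $E(W)=0$ and $A_Wv=U(1,z_{|W|})$.*

**Proof.** Negative $g_k$ occur only at spoiled marks, so their moduli sum to at most $S/3$. Thus $\sum c_k\ge2S/3$ and $\sum|c_k|\le4S/3$. Both assertions follow from Lemma 2. $\square$

Call a word *correct of level $n$* if it is a path consisting of a start edge and complete rounds of level $n$, in which each ordinary round has the preceding output as its input. Such a word has $S=0$, both in the basic system and in the timed system with parameter $n$.

Let $V_n$ be a closing edge from $(s,0)$ followed by the ordinary round of level $n$ whose output has rank $Q_n-1$, with all free bits zero. Put $N_n=(Q_n-1)\ell_n$, and note that $N_n\ge Q_n$.

**Lemma 5.** *In the basic system and in the timed system with parameter $n$, if $|W|<N_n$ then $S(WV_n)\ge\mu_n$. There is a word $W$ of length $N_n$ for which $WV_n$ is correct of level $n$.*

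**Proof.** Suppose that $S(WV_n)<\mu_n$. Then $WV_n$ has no breaks. Apply Lemma 3(a) backwards from the last round. All rounds have level $n$, and the input of each ordinary round is the preceding output. The output ranks start at $0$ and end at $Q_n-1$, so there are at least $Q_n$ rounds. Hence $|WV_n|\ge1+Q_n\ell_n$, that is, $|W|\ge N_n$.

The correct word with exactly $Q_n$ rounds and zero free bits ends with $V_n$ and attains equality. $\square$

**Proof of Theorem 3.** Take the matrices (7) of the basic system, and let $\Pi$ be the matrix of the idle loop. It has rank one and $\Pi v=v$. By Lemma 4 all losses are nonnegative. So the characteristic equals $1$, the product $\Pi$ is optimal, and the root is $\{v\}$.

Put $y=A_{V_n}^T\mathbf 1$. Then $(y,A_Wv)=e^{-\sigma E(WV_n)}$. Lemmas 4 and 5 give

$$h_{N_n}(y)=1,\qquad \sigma\log h_{N_n-1}(y)\le-\kappa\mu_n/3.$$

By (2), $\varepsilon_{N_n}\ge\kappa\mu_n/3$. Given $N$, take the least $n\ge1$ with $Q_n\ge N$. Then $N\le N_n$ and $Q_n\le Q_1N$. Monotonicity of the error and (9) give $\varepsilon_N\ge cN^{-1/\gamma}$.

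To count vertices, consider the face of $P_N$ on which $(\mathbf 1,x)=1$. Since $\mathbf 1$ is strictly positive, this face is the convex hull of the points $A_Wv$ with $|W|\le N$ and $E(W)=0$. By Lemma 4, the last two coordinates of $U^{-1}x$ map these points to the parabola $\{(\zeta,\zeta^2)\}$.

A start edge followed by $N-1$ digit loops at $(1,*)$ has $S=0$ for every choice of the free bits. These choices give $2^N$ distinct values $\zeta=\sum_k\beta_k\lambda^{N-k}$. The face thus projects onto a polygon with at least $2^N$ vertices, and so has at least $2^N$ vertices itself. $\square$

### 3.4. The case of a dominant product

Take the timed system with parameter $n$. Choose $\eta=\eta_n$ with $e^\eta$ rational and

$$\frac{\kappa\mu_n}{24\,\ell_n}\le\eta\le\frac{\kappa\mu_n}{12\,\ell_n}.$$

By (9), $\eta_n\ge cQ_n^{-1/\gamma}$. Multiply the matrices of digit edges and separators by $e^{-\sigma\eta}$, and those of closing edges by $e^{\sigma\eta(\ell_n-1)}$. The entries remain in $[0.98/d,\,1.02/d]$. Denote the new matrices by $A'_a$ and their loss by $E'$.

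**Lemma 6.** *(a) We have $E'(W)\ge\kappa S(W)/6+\eta I(W)$, where $I(W)$ counts the digit edges and separators not followed by any closing edge. Correct words of level $n$ have $E'=0$.*

*(b) Suppose that $W$ is nonempty and $\sigma\log\rho(A'_W)>-\eta$. Then either $W$ is a power of the idle loop, or $W$ contains an overflow edge and $|W|\ge Q_n\ell_n$.*

**Proof.** (a) Cut $W$ after each closing edge. The remainder after the last cut contributes $\eta I(W)$ to $E'-E$. Every other piece contributes at least $-\eta\ell_n$.

If the closing edge of a piece is unspoiled and has $g_k<\mu_n$, then by Lemma 3(b) the piece is a round of length $\ell_n$, possibly preceded by idle loops and a start edge. Such a piece contributes zero. The number of remaining pieces is at most $S/3+S/\mu_n\le2S/\mu_n$. Hence

$$E'\ge\frac{\kappa S}{3}-\frac{2\eta\ell_nS}{\mu_n}+\eta I\ge\frac{\kappa S}6+\eta I .$$

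For a correct word of level $n$, the scalar factors cancel in each round.

(b) By (a) and (8),

$$\limsup_{r\to\infty}S(W^r)/r<\mu_n,\qquad \limsup_{r\to\infty}I(W^r)/r<1.$$

If $W$ were not a closed path, $W^r$ would have at least $r-1$ breaks, contrary to the first inequality. A closed path through $o$ is a power of the idle loop. In the remaining case $W$ contains a closing edge, since otherwise $I(W^r)\ge r$.

The infinite word $WWW\ldots$ then has a break only at its first position. From some point on, its costs are nonnegative and periodic, so they are all less than $\mu_n$. By Lemma 3, the rounds have level $n$ and their output ranks increase by one modulo $Q_n$. A period therefore contains at least $Q_n$ rounds, including an overflow. $\square$

**Proof of Theorem 4.** Take the matrices $A'_a$ of all letters except the two overflow edges. By Lemma 6, the characteristic equals $1$ and the idle matrix is dominant with gap $\eta_n$. The algorithm terminates by Theorem 2(b).

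The correct words of level $n$ with $Q_n$ rounds contain no overflow edge. Apply Lemmas 5 and 6(a) to $y=(A'_{V_n})^T\mathbf 1$. As in the proof of Theorem 3, they give $P_{N_n}\ne P_{N_n-1}$. So at least $Q_n$ iterations are performed.

If $E'(W)=0$, then $S(W)=0$ and $E(W)=0$. The scalar factors then cancel, and $A'_Wv=U(1,z_{|W|})$. The face $(\mathbf 1,x)=1$ of the final polytope therefore again projects onto a polygon inscribed in the parabola. Varying the free bits of the correct word with $Q_n$ rounds gives at least $2^{Q_n}$ vertices.

Finally, for small $\delta$ take the largest $n$ with $\eta_n\ge\delta$. Then $\delta>\eta_{n+1}\ge c(Q_1Q_n)^{-1/\gamma}$, which gives $Q_n\ge c\,\delta^{-\gamma}$. $\square$

**Remark 1.** Theorems 3 and 4 also give lower bounds for **(R)** on irreducible families. For $\sigma=1$, all products in our families have $\ell_1$-norm at most $2$. Add $d^2$ positive matrices of norm at most $1/8$ that span the space of all matrices. The family becomes irreducible, and every product containing a new matrix has norm at most $1/2$. The proofs are unchanged, because the functionals used in them are positive on all points $A_Wv$.

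## 4. Illustrative examples

**Example 1. The exponent in Theorem 2 is exact.** Let $d\ge2$ and let $\delta$ be small. There are positive vectors $x_k,y_k$, $0\le k\le M$, with $M\ge c\,\delta^{-(d-1)/2}$ and with coordinate ratios at most $4$, such that

$$(y_k,x_k)=1,\qquad\sigma\log(y_j,x_k)\le-\delta\quad(j\ne k).$$

For $\sigma=1$, take $C\sqrt\delta$-separated points $x_k=y_k$ in a cap of the unit sphere. For $\sigma=-1$, take $C\sqrt\delta$-separated points $x_k\in[1/2,2]^d$ whose coordinates have product $1$, and let $y_k$ have coordinates $1/(d\,x_{k,i})$. Then $(y_j,x_k)=d^{-1}\sum_ie^{t_i}$ with bounded $t_i$ summing to zero, which is at least $1+c|t|^2$.

Put $A_0=x_0y_0^T$ and $A_k=x_ky_{k-1}^T$ for $1\le k\le M$. The spectral radius of a product is a cyclic product of numbers $(y_j,x_k)$. Unless the product is a power of $A_0$, at least one factor has $j\ne k$. Hence $A_0$ is dominant with gap $\delta$.

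Moreover, $h_M(y_M)=1$ and $\sigma\log h_{M-1}(y_M)\le-\delta$, so $\varepsilon_M\ge\delta$. Thus neither exponent in Theorem 2 can be lowered, even for $R=16$.

**Example 2. A pair of matrices.** Let $d=2s\ge4$. Let $A$ be the direct sum of the plane rotations through the angles $2\pi\alpha_i$, where $\alpha_i=2^{i/(s+1)}$ and $1\le i\le s$. Put $v=s^{-1/2}(1,0,\ldots,1,0)$ and $\Pi=vv^T$.

The invariant subspaces of $A$ are sums of its rotation planes, so the pair $\{A,\Pi\}$ is irreducible. Both matrices have Euclidean norm $1$, so $\Pi$ is optimal. Algorithm **(R)** produces $P_N={\rm co}\{\pm A^kv:0\le k\le N\}$.

The numbers $1,\alpha_1,\ldots,\alpha_s$ form a basis of a real number field. By Perron's theorem [Pe], $\max_i{\rm dist}(q\alpha_i,\mathbb Z)\ge cq^{-1/s}$ for all integers $q\ge1$. Applying this to $2q$, we get

$$|(A^qv,v)|\le\frac1s\sum_i|\cos2\pi q\alpha_i|\le1-cq^{-2/s}.$$

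Taking $y=A^Nv$ in (2) gives $\varepsilon_N\ge cN^{-4/d}$. So the bound $O(1/N)$ fails already for a pair of $6\times6$ matrices.

## 5. Application to randomly generated matrices

Let $l_*(\mathcal M)$ be the length of the shortest optimal product, with $l_*=\infty$ if there is none. Experiments usually give small values [GP, V], although longer products do occur [Me]. For a related problem on optimal periodic orbits, Hunt and Ott [HO] found numerically that the probability of a long period decays exponentially. We show that no such law holds for matrix families in general, even when the entries are bounded away from zero.

**Theorem 5.** *For every $d\ge19$ there is $m_0(d)$ with the following property. Let $\mathcal M$ consist of $m\ge m_0(d)$ matrices of size $d\times d$, with independent entries uniformly distributed on $[1,2]$. Then, both for the JSR and for the LSR,*

$$\mathbb P\{l_*(\mathcal M)>l\}\ge c\,l^{-p}\quad(l\ge1),\qquad p=md^2(1+1/\gamma),$$

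*where $c>0$ depends only on $d$ and $m$.*

**Proof.** Take the least $n\ge1$ with $Q_n\ge l$, and the matrices $A'_a$ of §3.4 for all letters except the idle loop. Their number is $m_0(d)$. Repeat one of them to obtain $m$ matrices.

All losses are nonnegative, and there are arbitrarily long correct words of level $n$, which have loss zero. Hence the characteristic equals $1$. By Lemma 6(b), every nonempty word of length at most $l$ satisfies

$$\frac{\sigma\log\rho(A'_W)}{|W|}\le-\frac{\eta_n}l. \tag{12}$$

Put $\tau=\eta_n/(3l)$, so that $\tau\ge c\,l^{-1-1/\gamma}$. Multiply each entry by an arbitrary factor in $[e^{-\tau},e^\tau]$. By monotonicity, the logarithm of the characteristic and the left side of (12) each change by at most $\tau$. No product of length at most $l$ can then be optimal.

After scaling by $3d/2$, these perturbations fill a box in $[1,2]^{md^2}$ whose sides have length at least $\tau$. Its volume is at least $c\,l^{-p}$. $\square$

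**Corollary 1.** *Under the assumptions of Theorem 5, the number $m^{l_*}$ of products of length $l_*$, which an exhaustive search for an optimal product looks over, has no finite moment of positive order.*

**Remark 2.** By (12), on a compact set of positive families the products of length at most $l$ can miss the JSR by $c\,l^{-1-1/\gamma}$. For $d\ge19$, the superpolynomial estimate of [Mo] is therefore not uniform on compact sets of positive families.

## 6. Appendix

### 6.1. Proof of Lemma 1

By scaling we may take $H=1$. Let $z_k=x_k+r_k\xi_k$, with $r_k>0$, lie on the sphere of radius $2$ about the origin. Then $1\le r_k\le3$.

(a) Let $z$ lie on this sphere, with $|z-z_k|\le\sqrt\epsilon$. For $j<k$,

$$
\begin{aligned}
|z-x_j|^2-|z-x_k|^2&=|x_k-x_j|^2+2(z-x_k,x_k-x_j)\\
&\ge|x_k-x_j|^2+2\epsilon-2\sqrt\epsilon\,|x_k-x_j|\ \ge\ \epsilon .
\end{aligned}
$$

The functions $\phi_k(z)=\min_{j\le k}|z-x_j|^2$ take values in $[0,9]$ on the sphere and are nonincreasing in $k$. At each step they drop by at least $\epsilon$ on a cap of radius $\sqrt\epsilon$. Their integral therefore drops by at least $c_d\,\epsilon^{(d+1)/2}$, which proves (a).

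(b) For $j<k$,

$$
\begin{aligned}
(z_k-z_j,x_k-x_j)&=|x_k-x_j|^2+r_k(\xi_k,x_k-x_j)+r_j(\xi_j,x_j-x_k)\\
&\ge|x_k-x_j|^2+\epsilon/2 .
\end{aligned}
$$

The left side is at most $|x_k-x_j|^2+|z_k-z_j|^2/4$. Hence the points $z_k$ are $\sqrt{2\epsilon}$-separated on the sphere, and there are at most $C_d\,\epsilon^{-(d-1)/2}$ of them. $\square$

### 6.2. Proof of Lemma 2

Write $\widehat A_{a_k}\cdots\widehat A_{a_1}(1,0)=t_k(1,z'_k)$, and put $c'_k=c_{a_k}(z'_{k-1})$. Then

$$t_k=(1-\sigma\kappa c'_k)\,t_{k-1},\qquad z'_k=\frac{F_{a_k}(z'_{k-1})}{1-\sigma\kappa c'_k}.$$

If $\|z'_{k-1}\|\le2M$, the numerator has norm at most $3M/2$ and the denominator is at least $19/20$. By induction, $t_k>0$ and $\|z'_k\|\le2M$ for all $k$.

Put $\Delta_k=\|z'_k-z_k\|$. Since $z'_k=F_{a_k}(z'_{k-1})+\sigma\kappa c'_kz'_k$, we have

$$\Delta_k\le\tfrac14\Delta_{k-1}+2M\kappa|c'_k|,\qquad\text{so}\qquad\sum_k\Delta_k\le\tfrac83M\kappa\sum_k|c'_k| .$$

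Each $c_a$ has Lipschitz constant at most $M'/(2M)$. Therefore

$$\sum_k|c'_k-c_k|\le\tfrac1{15}\sum_k|c'_k|,\qquad\sum_k|c'_k|\le\tfrac{15}{14}\sum_k|c_k| .$$

Using $|\log(1-x)+x|\le x^2$ for $|x|\le1/20$, we conclude that

$$\Bigl|-\sigma\log t_N-\kappa\sum_kc_k\Bigr|\le\kappa\Bigl(\frac1{20}+\frac1{15}\Bigr)\sum_k|c'_k|\le\frac\kappa8\sum_k|c_k| .$$

If all $c_k$ vanish, these inequalities show that all $c'_k$ and $\Delta_k$ vanish too. $\square$
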